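\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ubar}{\bar u}
\newcommand{\bb}{\bar\beta}
\newcommand{\wt}{\widetilde}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Singular controls in compartmental epidemics]
{One class at a time: singular controls of the transmission rate in compartmental epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K15, 49K30, 49N45, 92D30}
\keywords{Optimal Control, Singular Arcs, Compartmental Epidemics}

\begin{document}

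\begin{abstract}
We consider an epidemic with $n$ infected classes, each with its own control of the transmission rate, under a cost that is linear in the controls. We ask whether it can be optimal to restrict two classes partially at the same time. The answer is negative, unless two classes are twins, that is, their responses to a new infection are proportional to their unit costs. In the absence of twins, at almost every time at most one component of an optimal control is singular, in the sense that it lies strictly between its bounds. This holds for measurable controls, on every horizon and for health costs of class $C^1$ in the state. For costs of class $C^2$ we prove that a singular arc can be followed at once by a singular arc of another, non-twin, class only if the first one belongs to the entry class. If the cost is also concave in the entry class, no other class can be singular while it grows, and the optimal controls of the SEIR model are bang-bang under an explicit inequality on the parameters. Conversely, every control that satisfies strict forms of our conditions is the unique global minimizer for a suitable time-dependent convex health cost.
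\end{abstract}

\maketitle

\section{Introduction}

When the cost of an intervention against an epidemic is proportional to its intensity, Pontryagin's principle asks that it be applied in full or not at all, except along singular arcs. The optimality of these arcs therefore decides whether moderate measures are ever advisable. Problems of this kind have been studied for vaccination and treatment (\cite{Behncke,LS,MP}) and for the transmission rate of the SIR model (\cite{KS,Freddi}). In the latter case a linear autonomous health cost leads to bang-bang controls, while singular arcs appear in the computations when the health cost is quadratic.

Freddi \cite{Freddi} introduced a vectorial model in which every infected class has its own control. On a time interval $I:=[0,t_f]$ the state equations are
\begin{equation}\label{state}
\begin{cases}
\dot s=-s\,(\bb-u)\cdot x+\rho r\\
\dot x=s\,(\bb-u)\cdot x\,\e_1+Mx\\
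\dot r=\sigma\cdot x-\rho r\\
s(0)=s_0,\ x(0)=x_0,\ r(0)=r_0,
\end{cases}
\end{equation}
where
\begin{itemize}
\item $s$ and $r$ are the densities of susceptible and recovered individuals, and $x\in\R^n$ collects those of the infected classes;
\item new infections enter the first class, which we call the {\em entry class}, and then move according to the lower triangular matrix $M$;
\item the control $u_i(t)\in[0,\ubar_i]$ lowers the transmission rate $\bb_i$ of the $i$-th class.
\end{itemize}
The SEIR model and the models of \cite{Giordano,LKK,Tsay} have this form. We consider the cost
\begin{equation}\label{cost}
J(u)=\int_0^{t_f}\big(\nu(t,x)+C\cdot u\big)\,dt,
\end{equation}
in which $\nu$ is the {\em health cost} and $C_i>0$ is the unit cost of restricting the $i$-th class. We say that $u_i$ is {\em singular} at time $t$ if $0<u_i(t)<\ubar_i$.

In \cite[Section 6.1]{Freddi} the singular arcs are analysed in detail for $n=1$. For $n\ge2$, feedback laws are derived for the arcs on which all the switching conditions hold together, but their optimality is not discussed. This suggests a question that has no counterpart for a scalar control: {\em can it be optimal to share a moderate effort between two classes and, if not, which single class can receive it?} Our answer has four parts.
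\begin{itemize}
\item Sharing is never optimal, unless the two classes are {\em twins}, which is an explicit degeneracy of $M$ and $C$. Without twins, an optimal control restricts the classes in the strict order of the indices $x_i(t)/C_i$, and at almost every time at most one component is singular (Theorem \ref{priority}). Here $\nu$ need only be $C^1$ in $x$.
\item If $\nu$ is $C^2$ in $x$, the singular regime cannot pass directly from a class $i$ to a non-twin class $j$, except possibly for $i=1$ (Theorem \ref{handover}).
\item For the same costs, each singular component obeys an explicit inequality (Theorem \ref{legendre}). If $\nu$ is concave in $x_1$, for instance independent of it, a class $k\ge2$ can be singular only when $\dot x_k\le-2m_{k1}s$. For the SEIR model this excludes singular controls in a wide range of parameters, however convex the cost of the infectious class may be (Corollary \ref{bangbang}).
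\item Up to borderline cases there is no further obstruction. A control that satisfies strict forms of the switching rule, of the absence of ties and of the inequality is the unique global minimizer for a suitable convex, time-dependent, health cost (Theorem \ref{converse}).
\end{itemize}

The classical tool against simultaneous singular controls is Goh's condition \cite{Goh}; see also \cite[Chapter 20]{AS}. It does exclude the pairs that contain the entry class. For all the other pairs it is void, because the corresponding vector fields commute. The obstruction then lies at an order that depends on $M$ and $C$ and may be arbitrarily high, and conditions of higher order such as those of \cite{Krener} require smooth data. We use instead the fact that sharing would produce many optimal controls with the same state, and we compare their adjoint states. This treats all orders at once, on arbitrary measurable sets of times.

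The other proofs adapt known devices: the exact increment formula and the packets of pulses surveyed in \cite{GK}, and the integration by parts of Kelley and Goh (\cite{KKM,Goh}), which also underlies the sufficient conditions of \cite{ABDL}. On smooth arcs, the inequality of Theorem \ref{legendre} is the generalized Legendre--Clebsch condition of the problem. Among epidemic models, the closest results that we know are the following two. Rowthorn, Laxminarayan and Gilligan \cite{RLG} found that equalizing the infection in two SIS regions is the worst use of a limited treatment budget. Sheffield \cite{Sheffield} proved that, in the linearized SEIR model with a scalar control and prescribed endpoints, the policies that maximize the total activity are bang-bang.

\section{The optimal control problem}

Throughout the paper $n\ge2$, and we make the following assumptions.
\begin{itemize}
\item $M=(m_{ih})$ is lower triangular, $m_{ih}\ge0$ for $i>h$, and every row but the first has a positive entry off the diagonal. Thus every class is reached from the entry class; in particular $m_{21}>0$.
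\item $\rho\ge0$, $\sigma_h\ge0$ and $\sum_im_{ih}+\sigma_h\le0$ for every $h$. The deficit is the death rate.
\item $0\le\ubar_i\le\bb_i$ and $C_i>0$. The set of {\em controlled classes} is $\cC:=\{i:\ubar_i>0\}$.
\item $s_0>0$, $x_{0i}>0$ for every $i$, $r_0\ge0$ and $s_0+\sum_ix_{0i}+r_0\le1$.
\item $\nu:I\times[0,1]^n\to[0,+\infty)$ is measurable in $t$ and $C^1$ in $x$, and $\nu$ and $\nabla_x\nu$ are bounded.
\end{itemize}
In Section \ref{sarcs} we shall also require that
\begin{equation}\label{C2}
\nu\mbox{ is $C^2$ in $x$ and $D^2_x\nu$ is continuous on }I\times[0,1]^n.
\end{equation}

A control is {\em admissible} if it is measurable with values in $\prod_i[0,\ubar_i]$. It is {\em optimal} if it minimizes $J$, and {\em locally optimal} if it minimizes $J$ among the admissible controls in some $L^\infty$-neighbourhood of it. By \cite[Theorems 2.1 and 3.1]{Freddi}, system \eqref{state} has a unique solution with components in $[0,1]$, and an optimal control exists. The states are equi-Lipschitz. Since $\dot s\ge-s\sum_i\bb_i$ and $\dot x_i\ge m_{ii}x_i$, the functions $s$ and $x_i$ have a positive lower bound independent of the control.

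\subsection{Optimality conditions}

Let us set
$$
\xi:=(s,x,r),\qquad b:=\bb-u,\qquad z:=s\,b\cdot x,\qquad f:=(-1,\e_1,0).
$$
Then \eqref{state} reads $\dot\xi=L\xi+zf$ with a constant matrix $L$. The gradient of the incidence $z$ with respect to $\xi$ is $\nabla z=(b\cdot x,\,sb,\,0)$. To any admissible control we associate the adjoint state $p=(p_s,p_x,p_r)$ and the function $\eta:=p\cdot f=p_{x_1}-p_s$, defined by
\begin{equation}\label{adj}
\begin{cases}
\dot p_s=-\eta\,b\cdot x\\
\dot p_x=-\nabla_x\nu(t,x)-\eta sb-M^Tp_x-p_r\sigma\\
\dot p_r=-\rho(p_s-p_r)\\
p(t_f)=0.
\end{cases}
\end{equation}
In short, $\dot p=-\nabla_\xi\nu-L^Tp-\eta\nabla z$. The {\em switching function} is $\psi:=\eta sx$, and it is Lipschitz continuous.

Given a second admissible control $\wt u=u+v$ with state $\wt\xi$, we write $\Delta\xi:=\wt\xi-\xi$. By Gronwall's lemma, $\|\Delta\xi\|_\infty\le c\|v\|_{L^1}$.

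\begin{proposition}\label{incr}
For all admissible $u$ and $\wt u$ we have
\begin{equation}\label{increment}
J(\wt u)-J(u)=\int_0^{t_f}\big(\cR+(C-\psi)\cdot v+\eta B\big)\,dt,
\end{equation}
where
$$
\cR:=\nu(t,\wt x)-\nu(t,x)-\nabla_x\nu(t,x)\cdot\Delta x,\qquad
B:=\Delta s\;b\cdot\Delta x-v\cdot(\wt s\,\wt x-sx).
$$
If $u$ is locally optimal then, for every $i$ and almost every $t$,
\begin{equation}\label{rule}
u_i(t)=\begin{cases}0&\mbox{ if }\psi_i(t)<C_i,\\ \ubar_i&\mbox{ if }\psi_i(t)>C_i.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
The increment of the incidence is $\Delta z=\nabla z\cdot\Delta\xi+B-s\,v\cdot x$. Therefore
$$
\frac{d}{dt}(p\cdot\Delta\xi)=-\nabla_x\nu\cdot\Delta x+\eta B-\psi\cdot v .
$$
The left hand side has zero integral, and \eqref{increment} follows. Replacing $v$ by $\ep v$ and using dominated convergence for $\cR$, we get $J(u+\ep v)-J(u)=\ep\int(C-\psi)\cdot v\,dt+o(\ep)$ as $\ep\to0^+$. This gives \eqref{rule}.
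\end{proof}

\section{Two classes are not singular together}

For $i\ne j$ let us set
$$
w_{ij}:=\frac{\e_i}{C_i}-\frac{\e_j}{C_j},\qquad H_{ij}(\tau):=w_{ij}\cdot\exp(\tau M)\e_1 .
$$
We call $i$ and $j$ {\em twins} if $H_{ij}\equiv0$, that is, if $w_{ij}\cdot M^m\e_1=0$ for $m=0,\dots,n-1$.

The $i$-th component of $\exp(\tau M)\e_1$ vanishes at $\tau=0$ to an order equal to the least number of transitions leading from the entry class to $i$. Hence classes at different distances from the entry class are never twins. In particular the entry class has no twin, and there are no twins in a chain of consecutive stages. Any other pair is a pair of twins for at most one value of $C_i/C_j$.

Given an admissible control and $t\in I$, let $\Xi^t$ be the solution on $[t,t_f]$ of
\begin{equation}\label{lin}
\dot\Xi=L\Xi+(\nabla z\cdot\Xi)f,\qquad\Xi(t)=f,
\end{equation}
and let $X^t$ be its $x$-component. It describes the effect of one additional infection at time $t$.

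\begin{lemma}\label{kernel}
If $i$ and $j$ are not twins, there exists $\tau_*>0$ such that $w_{ij}\cdot X^t(\tau)$ is different from zero and has a constant sign for $0<\tau-t\le\tau_*$.
\end{lemma}

\begin{proof}
Being analytic, $H_{ij}$ satisfies $H_{ij}(\tau)=a\tau^m+O(\tau^{m+1})$ for some $m\ge0$ and $a\ne0$. We have $\dot X^t=MX^t+(\nabla z\cdot\Xi^t)\e_1$ and $X^t(t)=\e_1$, and $\nabla z\cdot\Xi^t$ is bounded uniformly in $t$. Hence
\begin{align*}
w_{ij}\cdot X^t(\tau)&=H_{ij}(\tau-t)+\int_t^\tau H_{ij}(\tau-\tau')\,(\nabla z\cdot\Xi^t)(\tau')\,d\tau'\\
&=a(\tau-t)^m+O\big((\tau-t)^{m+1}\big),
\end{align*}
uniformly in $t$.
\end{proof}

\begin{theorem}\label{priority}
Let $u$ be locally optimal and let $i\ne j$ not be twins. Then, for almost every $t\in I$,
\begin{equation}\label{strict}
u_i(t)>0\ \mbox{ and }\ u_j(t)<\ubar_j\quad\Longrightarrow\quad\frac{x_i(t)}{C_i}>\frac{x_j(t)}{C_j}.
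\end{equation}
In particular, $u_i$ and $u_j$ are both singular only on a set of measure zero.
\end{theorem}

\begin{proof}
Write $w=w_{ij}$. By \eqref{rule}, at almost every time at which $u_i>0$ and $u_j<\ubar_j$ we have $\eta>0$ and
\begin{equation}\label{sandwich}
\frac{x_i}{C_i}\ge\frac1{\eta s}\ge\frac{x_j}{C_j}.
\end{equation}
Suppose that \eqref{strict} fails on a set of positive measure. Then there are $\delta>0$ and a set $E$ of positive measure, with diameter at most $\tau_*$, on which
$$
u_i\ge\delta,\qquad u_j\le\ubar_j-\delta,\qquad w\cdot x=0 .
$$
For a small $\ep>0$ consider the admissible control
$$
\wt u:=u-\ep1_Ew,
$$
which moves some effort from $i$ to $j$. Since $w\cdot x=0$ on $E$, it has the same state as $u$. Since $C\cdot w=0$, it also has the same cost. Thus $\wt u$ is locally optimal too, and we still have $\wt u_i>0$ and $\wt u_j<\ubar_j$ on $E$. Let $\wt p$ be its adjoint state and $\wt\eta=\wt p\cdot f$. Applying \eqref{sandwich} to both controls, and using $w\cdot x=0$, we obtain
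\begin{equation}\label{same}
\wt\eta=\eta=\frac{C_i}{sx_i}>0\qquad\mbox{a.e.\ in }E.
\end{equation}

On the other hand the two adjoint equations are different, because the gradient of the incidence for $\wt u$ is $\nabla z+\ep s1_E(0,w,0)$. The difference $P:=\wt p-p$ satisfies
$$
\dot P=-L^TP-(P\cdot f)\nabla z-\ep\,\wt\eta\,s1_E\,(0,w,0),\qquad P(t_f)=0 .
$$
By \eqref{lin}, the derivative of $P\cdot\Xi^t$ is $-\ep\wt\eta s1_E\,w\cdot X^t$. Integrating on $[t,t_f]$ we get
$$
\wt\eta(t)-\eta(t)=\ep\int_{E\cap(t,t_f)}\wt\eta(\tau)s(\tau)\;w\cdot X^t(\tau)\,d\tau .
$$
For almost every $t\in E$ the domain of integration has positive measure. By \eqref{same} and Lemma \ref{kernel}, the integrand is almost everywhere different from zero and of one sign. Hence $\wt\eta(t)\ne\eta(t)$, against \eqref{same}.

The last assertion follows by applying \eqref{strict} to $(i,j)$ and to $(j,i)$.
\end{proof}

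\begin{remark}
If $i$ and $j$ are twins then $w_{ij}\cdot x(t)=w_{ij}\cdot\exp(tM)x_0$ for every control. If this analytic function is not identically zero, it has finitely many zeros in $I$, and \eqref{strict} still follows from \eqref{sandwich}. If it is identically zero, the two controls are interchangeable: any transfer of effort as in the proof turns an optimal control into another one, which shares the effort. This is the only exception to \eqref{strict}.
\end{remark}

\begin{corollary}\label{one}
Assume that there are at least two controlled classes and that no two of them are twins.
\begin{enumerate}
\item At almost every time, a locally optimal control has at most one singular component.
\item Almost everywhere on the set where $\psi_i=C_i$ for all $i\in\cC$, a locally optimal control is equal to $0$ or to $\ubar$.
\item Two optimal controls with the same state coincide almost everywhere.
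\item Let $u^h$ minimize $\int_0^{t_f}\big(\nu+\sum_iC_iu_i^{q_i^h}\big)dt$, where $q_i^h\ge1$ and $q_i^h\to1$ for every $i$. For every $\delta>0$, the measure of the set of times at which $\delta\le u^h_i\le\ubar_i-\delta$ for two different indices tends to zero.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) is contained in Theorem \ref{priority}. On the set in (2) all the ratios $x_i/C_i$, $i\in\cC$, agree. By \eqref{strict}, if one component is positive then all the others are maximal, and hence so is the first.

In (3), the mean of the two controls has the same state and the same cost, so it is optimal. The two controls have the same scalar product with $x$. Wherever they differ, they must then differ in at least two components, and these are singular for the mean. This contradicts (1) unless it happens on a null set.

In (4) the functionals converge to $J$ uniformly on the admissible set. Moreover $J$ is weakly* continuous, because weak* convergence of the controls implies uniform convergence of the states. Hence every subsequence has a further subsequence that converges weakly* to an optimal control $u$. On the sets $\{u_i=0\}$ and $\{u_i=\ubar_i\}$ the difference $u_i^h-u_i$ has a constant sign, so it tends to zero in $L^1$. The conclusion follows from (1).
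\end{proof}

By (2), the feedback laws found in \cite{Freddi} for $n\ge2$ cannot give intermediate values along an optimal solution when the hypotheses of the corollary hold. By (4), the phenomenon persists approximately for the superlinear costs of that paper with exponents close to $1$.

\section{Study of the singular arcs}\label{sarcs}

In this section we assume \eqref{C2}. We shall use the functions
$$
\alpha_1:=\frac1s-\frac1{x_1},\qquad\alpha_k:=\frac1s\quad(k\ge2),\qquad\chi_k:=\frac{C_k}{sx_k}\quad(k\ge1).
$$
By \eqref{rule}, for a locally optimal control we have $\eta=\chi_k$ almost everywhere on the set where $u_k$ is singular.

\subsection{Passing from one class to another}

Theorem \ref{priority} leaves open the possibility that the singular regime moves to another class at the instant in which two indices $x_i/C_i$ cross. In most cases this is not optimal either.

\begin{theorem}\label{handover}
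Assume \eqref{C2}. Let $u$ be locally optimal and let $i\ne j$ not be twins. If $u_i$ is singular almost everywhere in a left neighbourhood of $t_0\in(0,t_f)$ and $u_j$ is singular almost everywhere in a right neighbourhood of $t_0$, then $i=1$.
\end{theorem}

\begin{proof}
By continuity, $\eta=\chi_i=\chi_j>0$ at $t_0$. Let us call {\em pulse of class $k$} a bounded function $\theta\ge0$ with integral $1$ that vanishes outside $\{\delta\le u_k\le\ubar_k-\delta\}$ for some $\delta>0$. To it we associate the variation $-\theta\e_k/(sx_k)$. If $v$ is a linear combination of such variations, then $u+\ep v$ is admissible for small $\ep$ and $(C-\psi)\cdot v=0$. By \eqref{increment}, $J(u+\ep v)-J(u)=\ep^2Q(v)+o(\ep^2)$, where
$$
Q(v):=\int_0^{t_f}\Big(\tfrac12D^2_x\nu\,X\cdot X+\eta S\,b\cdot X-\eta\,v\cdot(Sx+sX)\Big)dt
$$
and $S$, $X$ are the $s$- and $x$-components of the solution of
$$
\dot\Xi=L\Xi+(\nabla z\cdot\Xi-s\,v\cdot x)f,\qquad\Xi(0)=0 .
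$$
Hence $Q(v)\ge0$. A pulse $\theta$ of class $k$ adds $\theta f$ to the right hand side of this equation, and $\eta\theta(S/s+X_k/x_k)$ to the last term of $Q$.

Fix a pulse $\theta^0$ of class $i$ supported in a compact subset of $(t_0-\tau_*,t_0)$. Let $v^0$ be its variation and $\Xi^0$ the corresponding solution. By Lemma \ref{kernel},
$$
A:=\Big(\frac{X^0_i}{x_i}-\frac{X^0_j}{x_j}\Big)(t_0)=\frac{C_i}{x_i(t_0)}\int_0^{t_0}\theta^0(t)\,w_{ij}\cdot X^t(t_0)\,dt\ne0 .
$$
For small $h>0$ choose a pulse $\theta^-$ of class $i$ supported in $[t_0-h,t_0]$ and a pulse $\theta^+$ of class $j$ supported in $[t_0,t_0+h]$. Let $v^h$ be the variation of $\theta^-$ minus that of $\theta^+$. The function $\Theta(t):=\int_0^t(\theta^--\theta^+)$ takes values in $[0,1]$ and vanishes outside $[t_0-h,t_0+h]$. The solution corresponding to $v^h$ is therefore $\Theta f+O(h)$, uniformly on $I$.

For $\Xi=\Theta f$ we have $S/s+X_k/x_k=-\alpha_k\Theta$. Moreover $\int\theta^\pm\Theta\,dt=\frac12$. It follows that, for every $\lambda\in\R$,
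$$
0\le\lim_{h\to0}Q(\lambda v^0+v^h)=\lambda^2Q(v^0)+\eta(t_0)\Big(\lambda A+\frac{\alpha_j(t_0)-\alpha_i(t_0)}2\Big).
$$
If $j=1$, the right hand side is negative for $\lambda=0$. If $i,j\ge2$ then $\alpha_i=\alpha_j$, and it is negative for a small $\lambda$ with $\lambda A<0$. Hence $i=1$.
\end{proof}

\subsection{Which class can be singular}

Along the state of an admissible control let us define
\begin{align}
G_1&:=\frac{C_1}{s^2x_1^2}\Big(-m_{11}x_1+\frac{2s^2}{x_1}\sum_{i\ge2}b_ix_i+\rho r\,\frac{s-2x_1}{s}\Big),\label{G1}\\
G_k&:=-\frac{C_k}{s^2x_k^2}\Big(\dot x_k+2m_{k1}s+\frac{2\rho rx_k}{s}\Big),\qquad k\ge2.\label{Gk}
\end{align}
For $k\ge2$ we have $\dot x_k=(Mx)_k$, so $G_k$ is a continuous function of the state.

We split the increment of the state into
$$
y:=\Delta s\qquad\mbox{and}\qquad\zeta:=(\Delta s+\Delta x_1,\Delta x_2,\dots,\Delta x_n,\Delta r).
$$
The controls do not appear in the equations for $\zeta$. More precisely,
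\begin{align}
&\dot\zeta=O(|\Delta\xi|),\qquad\dot\zeta_k=-m_{k1}y+O(|\zeta|)\quad(k=1,\dots,n),\label{zeta}\\
&\wt s\,v\cdot\wt x=\dot y+(b\cdot x-sb_1)y+O(|\zeta|+|\Delta\xi|^2).\label{ydot}
\end{align}
Here and in the next lemma the constants depend only on the data of \eqref{state} and on $C$. The lemma does not require $v$ to be small, which will be essential in Section \ref{ssuff}.

\begin{lemma}\label{parts}
Let $u$ and $\wt u$ be admissible, with $\|\Delta\xi\|_\infty$ small enough. For every $k$ there is a Lipschitz function $F_k=O(|\Delta\xi|^2)$ such that, almost everywhere,
$$
\chi_kB=\tfrac12G_ky^2-\dot F_k+O\Big(|\Delta\xi|\,|\zeta|+|\Delta\xi|^3+|\Delta\xi|\sum_{i\ne k}|v_i|\Big).
$$
\end{lemma}

\begin{proof}
We write $\simeq$ for equality up to an error of the stated form. Let
$$
\lambda_i:=1-\frac{sx_i}{\wt s\,\wt x_i}=\alpha_iy+\frac{\zeta_i}{x_i}+O(|\Delta\xi|^2).
$$
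Then $v\cdot(\wt s\,\wt x-sx)=\sum_i\lambda_iv_i\wt s\,\wt x_i\simeq\lambda_k\,\wt s\,v\cdot\wt x$. Also $y\,b\cdot\Delta x\simeq-b_1y^2$. By \eqref{ydot},
\begin{equation}\label{B}
B\simeq-\lambda_k\dot y-\big(b_1+\alpha_k(b\cdot x-sb_1)\big)y^2 .
\end{equation}
With $\delta_{k1}$ denoting Kronecker's symbol, consider
$$
\Phi:=\int_0^y\Big(1-\frac{sx_k}{(s+y')(x_k+\zeta_k-\delta_{k1}y')}\Big)dy' .
$$
This is a smooth function of $(s,x_k,y,\zeta_k)$ for small $(y,\zeta_k)$, and $\partial\Phi/\partial y=\lambda_k$. It differs from $\frac12\alpha_ky^2+y\zeta_k/x_k$ by a smooth function that vanishes to the third order at $(y,\zeta_k)=0$. Since $\dot s$ and $\dot x_k$ are bounded, the chain rule and \eqref{zeta} give
$$
\dot\Phi\simeq\lambda_k\dot y+\Big(\frac{\dot\alpha_k}2-\frac{m_{k1}}{x_k}\Big)y^2 .
$$
Set $F_k:=\chi_k\Phi$. Substituting in \eqref{B} and using $\dot\chi_k\Phi\simeq\frac12\dot\chi_k\alpha_ky^2$, we obtain the assertion with
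$$
\frac{d}{dt}(\chi_k\alpha_k)-2\chi_k\Big(b_1+\frac{m_{k1}}{x_k}+\alpha_k(b\cdot x-sb_1)\Big)
$$
in place of $G_k$. It remains to insert $\dot s/s=-b\cdot x+\rho r/s$. If $k\ge2$ the expression becomes
$$
\frac{C_k}{s^2x_k}\Big(2b\cdot x-\frac{2\rho r}s-\frac{\dot x_k}{x_k}\Big)-\frac{2C_k}{s^2x_k}\Big(b\cdot x+\frac{m_{k1}s}{x_k}\Big),
$$
which is \eqref{Gk}. If $k=1$ we get the same two terms and, in addition,
$$
\frac{C_1}{sx_1^2}\Big(b\cdot x+\frac{\rho r}s+\frac{2\dot x_1}{x_1}-2sb_1\Big).
$$
Since $\dot x_1=s\,b\cdot x+m_{11}x_1$, the sum is \eqref{G1}.
\end{proof}

\begin{theorem}\label{legendre}
Assume \eqref{C2} and let $u$ be locally optimal. For every $k$,
\begin{equation}\label{LC}
\frac{\partial^2\nu}{\partial x_1^2}(t,x(t))+G_k(t)\ge0
\end{equation}
at almost every time at which $u_k$ is singular.
\end{theorem}

\begin{proof}
Denote the left hand side of \eqref{LC} by $\Gamma$. If the statement is false, there are $\delta>0$ and a set $E$ of positive measure on which $\delta\le u_k\le\ubar_k-\delta$, $\eta=\chi_k$ and $\Gamma\le-\delta$. Let $t_0\in E\cap(0,t_f)$ be a density point of $E$ and $I_h:=[t_0,t_0+h]$. Cut $E\cap I_h$ into two consecutive parts of equal measure. Let $\theta$ be equal to $\ep$ on the first part, to $-\ep$ on the second and to zero elsewhere. Here $\ep\le\delta$ is fixed so small that local optimality applies to $v:=\theta\e_k$. We let $h\to0$.

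On $I_h$ we have $\Delta\xi=O(h)$. By \eqref{zeta} and \eqref{ydot}, we also have there
$$
\zeta=O(h^2),\qquad y(t)=s(t_0)x_k(t_0)\int_{t_0}^t\theta\,d\tau+O(h^2).
$$
Hence $\Delta\xi=O(h^2)$ at time $t_0+h$, and then on the whole of $[t_0+h,t_f]$. This last interval contributes $O(h^4)$ to \eqref{increment}. Moreover $(C-\psi)\cdot v=0$.

The function $\eta-\chi_k$ vanishes on $E$ and is $O(h)$ on $I_h$, while $B=O(h^2)$ on $I_h\setminus E$. So we can replace $\eta$ by $\chi_k$ on $I_h$ with an error $O(h^4)$ in the integral. Finally, $\cR=\frac12\frac{\partial^2\nu}{\partial x_1^2}y^2+o(h^2)$ on $I_h$. Lemma \ref{parts} now gives
$$
J(u+v)-J(u)=\frac12\int_{I_h}\Gamma y^2\,dt+o(h^3).
$$
The function $y$ is Lipschitz uniformly in $h$, and its maximum on $I_h$ is at least a positive multiple of $h$. Hence $\int_{I_h}y^2\,dt\ge ch^3$ with $c>0$. By density, $\int_{I_h\setminus E}y^2\,dt=o(h^3)$. The increment of $J$ is thus negative for small $h$, a contradiction.
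\end{proof}

Only the second derivative of $\nu$ with respect to the entry class appears in \eqref{LC}, whichever class is singular. This produces a marked difference between the classes.

\vspace{2ex}

{\bf The entry class.} If $\rho=0$ then $G_1\ge C_1|m_{11}|/(s^2x_1)>0$, because $m_{11}\le-m_{21}<0$. Condition \eqref{LC} holds strictly whenever $\nu$ is convex in $x_1$, as it does in the SIR model.

\vspace{2ex}

{\bf The other classes.} In many models the entry class consists of exposed individuals, who need no care, and $\nu$ does not depend on $x_1$. More generally, let $\nu$ be concave in $x_1$. Then, for $k\ge2$, at almost every time at which $u_k$ is singular we have
\begin{equation}\label{decrease}
\dot x_k\le-2m_{k1}s-\frac{2\rho rx_k}{s}\le0 .
\end{equation}
Thus a growing class is restricted either fully or not at all. If $m_{k1}>0$ or $\rho r>0$, a singular control cannot even keep $x_k$ constant on an interval. For $n=1$, the decrease of the infected along singular arcs was proved in \cite[Section 6.1]{Freddi} for $\rho=0$ and an autonomous convex increasing cost. No convexity or monotonicity in $x_2,\dots,x_n$ is needed for \eqref{decrease}.

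For a class that is fed directly by the entry class, \eqref{decrease} is often impossible. Assume that $m_{ii}<0$ for every $i$, and set $R:=-(M^T)^{-1}\bb$. The component $R_i\ge0$ is the reproduction number of an individual who starts in class $i$, so that $R_1$ is the basic reproduction number.

\begin{corollary}\label{bangbang}
Assume \eqref{C2}, that $\nu$ is concave in $x_1$, that $\rho=0$ and that $m_{ii}<0$ for every $i$. Let $k\ge2$ be a controlled class with
\begin{equation}\label{crit}
R_1s_0+R\cdot x_0<1+\log\Big(s_0\Big(R_1+\frac{2m_{k1}R_k}{|m_{kk}|}\Big)\Big).
\end{equation}
Then every locally optimal control satisfies $u_k(t)\in\{0,\ubar_k\}$ for almost every $t$.
\end{corollary}

\begin{proof}
We use the function that yields the final size relation (see \cite{Arino}), namely $V:=R_1s+R\cdot x-\log s$. It satisfies $\dot V=-u\cdot x\le0$. Since $\dot x_k\ge m_{kk}x_k$, inequality \eqref{decrease} implies $x_k\ge2m_{k1}s/|m_{kk}|$. Set $N:=R_1+2m_{k1}R_k/|m_{kk}|$. If \eqref{decrease} holds at some time $t$, then
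$$
V(0)\ge V(t)\ge Ns(t)-\log s(t)\ge1+\log N,
$$
against \eqref{crit}.
\end{proof}

{\bf SEIR epidemic.} Let $n=2$, $\rho=0$, $\bb=(0,\beta)$, $m_{21}=-m_{11}=\kappa$ and $m_{22}=-\gamma$. Then $R_1=R_2=\beta/\gamma$, and \eqref{crit} holds as soon as
$$
\frac\beta\gamma<1+\log\Big(s_0\,\frac\beta\gamma\Big(1+\frac{2\kappa}\gamma\Big)\Big).
$$
The SIR simulations of \cite[Section 7]{Freddi} use $\beta=0.16$, $\gamma=0.06$ and $s_0=0.999$, and show singular arcs for a quadratic health cost. With these values the inequality is satisfied for every $\kappa\ge0.03$. After the addition of a latent stage with a mean duration of at most $33$ days, all optimal controls are therefore bang-bang, for every horizon and every health cost $\nu(t,x_2)$ that satisfies \eqref{C2}.

\section{Sufficiency of the conditions}\label{ssuff}

We now show that the restrictions found above are essentially the only ones that hold for all health costs. We start from a control and construct a cost for which it is optimal. The second derivative of the cost with respect to $x_1$ is prescribed in advance, so that the result also applies within the class of costs that are affine in $x_1$.

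\begin{theorem}\label{converse}
Let $u$ be an admissible control with state $(s,x,r)$. Let $\eta$ be a Lipschitz function on $I$ with $\eta(t_f)=0$, and let $\Lambda\ge0$ be a continuous function on $I$. Set $\psi:=\eta sx$ and $Z_k:=\{t\in I:\psi_k(t)=C_k\}$ for $k\in\cC$. Assume that
\begin{enumerate}
\item the switching rule \eqref{rule} holds;
\item the sets $Z_k$ are pairwise disjoint;
\item there is $\delta>0$ such that $\Lambda+G_k\ge\delta$ almost everywhere in a neighbourhood of $Z_k$, for every $k\in\cC$.
\end{enumerate}
Then there exists $\ell\in L^\infty(I)$ such that, for every large enough $K$, the control $u$ is the unique optimal control for the health cost
\begin{equation}\label{nuK}
\nu(t,a):=\|\ell\|_\infty+\ell(t)a_1+\frac{\Lambda(t)}2\big(a_1-x_1(t)\big)^2+K\sum_{i\ge2}\big(a_i-x_i(t)\big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Near $t_f$ we have $|\psi_k|<C_k$ for every $k$. Multiplying $\eta$ by a cut-off function, we may therefore assume that it vanishes near $t_f$, without changing (1)--(3).

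{\em Step 1: choice of $\ell$.} Given $\eta$, let us solve the equations in \eqref{adj} for $p_s$, $p_r$ and $p_{x_2},\dots,p_{x_n}$, with $\partial\nu/\partial x_i=0$ for $i\ge2$ and with zero final values. They do not involve $p_{x_1}$, because $M$ is lower triangular. Set $p_{x_1}:=\eta+p_s$, and let $\ell$ be the value of $\partial\nu/\partial x_1$ for which the remaining equation holds. Then $p$ is the adjoint state of $u$ for the cost \eqref{nuK}, for every $K$.

Write $\Delta x':=(\Delta x_2,\dots,\Delta x_n)$. In \eqref{increment} we now have $\cR=\frac12\Lambda(\Delta x_1)^2+K|\Delta x'|^2$ and, by (1),
$$
(C-\psi)\cdot v=D:=\sum_{k\in\cC}|C_k-\psi_k|\,|v_k| .
$$
Let $\wt u$ be admissible with $J(\wt u)\le J(u)$. We have to prove that $\wt u=u$ if $K$ is large. Below, $c$ denotes various constants that depend neither on $K$ nor on $\wt u$.

{\em Step 2: the states are close.} Let $Y(t):=\int_0^t\Delta x_1$. The state equations give
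\begin{gather*}
m_{21}Y=\Delta x_2-m_{22}\int_0^t\Delta x_2,\qquad\zeta_1=m_{11}Y+\rho\int_0^t\Delta r,\\
\Delta r=\sigma_1Y+\int_0^t\Big(\sum_{i\ge2}\sigma_i\Delta x_i-\rho\Delta r\Big).
\end{gather*}
Since $m_{21}>0$, Gronwall's lemma yields
\begin{equation}\label{L2}
\|Y\|_{L^2}+\|\zeta\|_{L^2}\le c\|\Delta x'\|_{L^2}.
\end{equation}
Now $K\|\Delta x'\|^2_{L^2}\le J(\wt u)\le J(u)$, and $J(u)$ does not depend on $K$. The increments $\Delta\xi$ are equi-Lipschitz. By \eqref{L2}, any uniform limit of them as $K\to\infty$ has $Y=0$ and $\zeta=0$, and hence is zero. By Ascoli's theorem, $\|\Delta\xi\|_\infty\le\ep$, where $\ep=\ep(K)\to0$ as $K\to\infty$.

{\em Step 3: localization.} There is a constant $c_0$, depending only on the data, such that
\begin{equation}\label{Bbound}
|B|\le c_0\big(y^2+|\zeta|^2+\ep|v|\big).
\end{equation}
Choose neighbourhoods $U_k$ of the compact sets $Z_k$ whose closures are pairwise disjoint and do not contain $t_f$. We take them so small that $\Lambda+G_k\ge\delta$ and $c_0|\eta-\chi_k|\le\delta/8$ almost everywhere in $U_k$. Since $\eta-\chi_k=(\psi_k-C_k)/(sx_k)$, we have
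\begin{equation}\label{margin}
|\eta-\chi_k|\,|v_k|+\sum_{i\ne k}|v_i|\le cD\qquad\mbox{in }U_k .
\end{equation}
Let $\varphi_k:I\to[0,1]$ be smooth, supported in $U_k$ and equal to $1$ near $Z_k$. Set $\varphi_0:=1-\sum_{k\in\cC}\varphi_k$ and write
$$
\eta B=\varphi_0\eta B+\sum_{k\in\cC}\varphi_k(\eta-\chi_k)B+\sum_{k\in\cC}\varphi_k\chi_kB .
$$
Let $T$ be the union of the supports of $\varphi_0\eta$ and of the derivatives $\dot\varphi_k$. It is a compact set that does not meet $Z:=\bigcup_kZ_k\cup\{t_f\}$, and $|v|\le cD$ on it. By \eqref{Bbound} and \eqref{margin},
\begin{align*}
|\varphi_0\eta B|&\le c\big(1_Ty^2+|\zeta|^2+\ep D\big),\\
\varphi_k|(\eta-\chi_k)B|&\le\varphi_k\Big(\frac\delta8y^2+c|\zeta|^2+c\ep D\Big).
\end{align*}
To the last sum we apply Lemma \ref{parts}, and we integrate $\varphi_k\dot F_k$ by parts. There are no boundary terms, because $F_k(0)=0$ and $\varphi_k(t_f)=0$. Using $(\Delta x_1)^2\ge y^2-2|y||\zeta|$ and \eqref{margin}, we obtain
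\begin{align*}
\int_0^{t_f}\varphi_k\Big(\frac\Lambda2(\Delta x_1)^2+\chi_kB\Big)dt\ge{}&\int_0^{t_f}\varphi_k\Big(\big(\tfrac\delta2-c\ep\big)y^2-c|y||\zeta|\Big)dt\\
&-c\int_0^{t_f}\big(1_Ty^2+|\zeta|^2+\ep D\big)dt .
\end{align*}
For small $\ep$, Young's inequality absorbs the negative terms containing $\varphi_ky$. Summing up, we get
\begin{equation}\label{almost}
J(\wt u)-J(u)\ge\int_0^{t_f}\Big(K|\Delta x'|^2+(1-c\ep)D-c|\zeta|^2-c1_Ty^2\Big)dt .
\end{equation}

{\em Step 4: estimate on $T$.} Let $\omega:I\to[0,1]$ be smooth, equal to $1$ on $T$ and with support disjoint from $Z$. On this support $|v|\le cD$, so that $|\dot y|\le c(D+|y|+|\zeta|)$ by \eqref{ydot}. By \eqref{zeta} we have $m_{21}y=-\dot\zeta_2+O(|\zeta|)$. Multiplying by $\omega^2y$ and integrating by parts, we get
\begin{align*}
m_{21}\int_0^{t_f}\omega^2y^2\,dt&\le\int_0^{t_f}\Big(\zeta_2\frac{d}{dt}(\omega^2y)+c\,\omega|y||\zeta|\Big)dt\\
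&\le c\int_0^{t_f}\big(\omega|y||\zeta|+|\zeta|^2+\ep D\big)dt .
\end{align*}
By Young's inequality, $\int_Ty^2\,dt\le c\int_0^{t_f}(|\zeta|^2+\ep D)\,dt$. Together with \eqref{L2} and \eqref{almost}, this gives
$$
0\ge J(\wt u)-J(u)\ge\int_0^{t_f}\Big((K-c)|\Delta x'|^2+(1-c\ep)D\Big)dt .
$$
For large $K$ we conclude that $\Delta x'=0$ and $D=0$. The first equality and \eqref{L2} imply $\Delta\xi=0$, and hence $v\cdot x=0$. The second implies that $v_k=0$ outside $Z_k$. By (2), at almost every time at most one component of $v$ is different from zero, and then $v\cdot x=0$ forces $v=0$.
\end{proof}

In particular, each class can be singular along a global optimum, on a set of times as irregular as we wish.

\begin{corollary}\label{exist}
Let $k\in\cC$ satisfy $x_{0k}/C_k>x_{0i}/C_i$ for every other $i\in\cC$. There exists $t_1\in(0,t_f)$ with the following property. For every nonempty compact set $Z\subset[0,t_1)$ and every measurable $\theta:Z\to[0,\ubar_k]$, the control $u=\theta1_Z\e_k$ is the unique optimal control for a health cost of the form \eqref{nuK}. This cost can be taken affine in the entry class if $\rho=0$ and either $k=1$ or $(Mx_0)_k+2m_{k1}s_0<0$.
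\end{corollary}

\begin{proof}
Since the states are equi-Lipschitz, there is $t_1$ such that $x_k/C_k>x_i/C_i$ on $[0,t_1]$ for every other $i\in\cC$ and for every control. Take a Lipschitz function $d:I\to[0,C_k]$ that vanishes exactly on $Z$ and is equal to $C_k$ on $[t_1,t_f]$. Set $\eta:=(C_k-d)/(sx_k)$. Then $\psi_k=C_k-d$, and $\psi_i<C_i$ on $I$ for the other controlled classes. Hence hypotheses (1) and (2) of Theorem \ref{converse} hold, and (3) holds if $\Lambda$ is a large constant. Under the additional assumptions, and for a possibly smaller $t_1$, the function $G_k$ has a positive lower bound on $[0,t_1]$. We can then take $\Lambda=0$.
\end{proof}

\begin{remark}
If $Z$ is an interval and $u$ and $d$ are chosen of class $C^\infty$, then $\nu$ is $C^\infty$ in $(t,x)$. Optimal singular arcs of each class thus occur for smooth costs. At the other extreme, $Z$ can be a Cantor set of positive measure, with $0<\theta<\ubar_k$. In \cite[Section 6]{Freddi} it is pointed out that a singular set of positive measure might contain no interval. We see that this does happen, at least for costs that are measurable in time.
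\end{remark}

\section{Conclusions and perspectives}

We studied the singular controls of the vectorial epidemic model under a cost that is linear in the controls. In the absence of twins, a moderate restriction is applied to one class at a time. For costs of class $C^2$ it cannot be transferred directly to another class, except possibly from the entry class. If the cost is also concave in the entry class, the other classes can receive it only while they are not growing. Theorem \ref{converse} shows that the switching rule, the absence of ties and inequality \eqref{LC}, in their strict forms, are sufficient for a control to be the global optimum of some problem of this type.

Some questions remain. We have not decided the case of equality in \eqref{LC}, nor that of isolated times at which two switching conditions hold together, beyond what Theorem \ref{handover} excludes. The costs \eqref{nuK} depend on time and need not be increasing, so autonomous increasing costs may impose further restrictions. Finally, Corollary \ref{bangbang} gives no bound on the number of switches, and it would be of interest to estimate this number in terms of $M$ and of the horizon.

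\end{document}
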